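\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sm}{\mathtt{sm}}
\newcommand{\Attn}{\mathtt{Attn}}
\newcommand{\Jac}{\mathcal{J}_{\Attn}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{One Hyperplane Is Enough: A Short Proof of the Local Lipschitz Bound for Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Hyperplane Is Enough}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the local Lipschitz bound for self-attention due to Yudin, Kudriashov, Gaponov and Rakhuba. Their result has two parts: an estimate of the self-attention Jacobian in terms of softmax Jacobians, and closed-form interlacing bounds for all singular values of the latter. We prove both at full strength. The first needs only the product rule, used as in earlier work. For the second we pass to the hyperplane orthogonal to the square root of the probability vector, where the bound on each singular value takes one line. The argument needs no interlacing theorem, no sign analysis and no case distinctions, and it also yields a stronger lower bound.
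\end{abstract}

\section{Introduction}

In this note, we revisit the theorem of Yudin et al.~\cite{yudin} that bounds the local Lipschitz constant of a self-attention head by means of its attention probabilities. The result comes in two steps. The \emph{attention step} \cite[Theorem~3]{yudin} reduces the problem to the matrices $\diag(x)-xx^\top$, where $x$ is a row of the attention map. The \emph{spectral step} \cite[Theorem~2]{yudin} bounds the singular values of such a matrix by the ordered entries of $x$. Each step is presented there as a principal result, so we prove both, without invoking any statement of \cite{yudin}.

The note provides the following:
\begin{itemize}
\item We prove the spectral step by a dimension count and Bessel's inequality for two vectors. The same argument improves the lower bounds of \cite{yudin} (see Theorem~\ref{th:sm}). This is where our simplification over all proofs known to us lies.
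\item We derive the attention step from one row-wise inequality, without forming the Jacobian matrix (see Theorem~\ref{th:attn}). This is much shorter than the proof in \cite{yudin}. It is, however, a condensed form of a known calculation \cite{dasoulas,ren}, and we claim no new idea for this step.
\item We obtain the bounded-token and weight-gradient estimates of \cite{yudin} from the same inequality, the former with $\sqrt2$ in place of $2$ (see Propositions~\ref{prop:ball} and~\ref{prop:grad}).
\end{itemize}
The whole proof of the main result is contained in Appendices~\ref{app:sm} and~\ref{app:attn}.

\section{Related Work}

Kim et al.~\cite{kim} computed the Jacobian of self-attention block by block, and the proof in \cite{yudin} starts from their formula. Other authors work with directional derivatives. Dasoulas et al.~\cite{dasoulas} split the derivative by the product rule into a value term and a score term, and similar splittings appear in \cite{castin,emadi,hu}. Closest to our attention step is the proof of \cite[Theorem~4.5]{ren}. Ren et al.\ use this splitting and observe that the norm of the derivative of row-wise softmax is a maximum over rows. They then go on to an estimate in terms of logit margins.

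The softmax Jacobian is also the covariance matrix of a multinomial trial. The interlacing of its eigenvalues with the probabilities is classical \cite{ronning,watson}, and B\'enass\'eni~\cite{benasseni} obtained eigenvalue inequalities for it from a result on products of positive semidefinite matrices. The uniform bound $1/2$ on its norm is treated in \cite{nair}. The factorization through a projection that we use is standard. It appears in \cite[Appendix~C]{yudin}, although it is not applied there to the interlacing bounds.

This factorization turns the spectral step into a question about the compression of a symmetric matrix to a hyperplane. Refined interlacing for such compressions goes back to Thompson~\cite{thompson}, who used the eigenvector--eigenvalue identity (see \cite{denton}). Sendov and Yuan~\cite{sendov} recently proved sharper and more general inequalities of this kind. After the reduction to a hyperplane, our inequality \eqref{eq:two} is a special case of their Corollary~2.3 and Lemma~3.1, so we do not claim it as a new matrix inequality. Our contribution is the connection with the bound of \cite{yudin} and the direct proof. Its dimension count is the one behind the Courant--Fischer theorem \cite{horn}, and its coordinate bound is a weighted form of the Laguerre--Samuelson inequality \cite{samuelson}.

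\section{Notation and Background}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. We use freely that $\|CHC'\|_F\leqslant\|C\|_2\|H\|_F\|C'\|_2$. A probability vector has nonnegative entries with sum $1$. For such a vector $x\in\R^N$, let $x_{(1)}\geqslant\dots\geqslant x_{(N)}$ be its ordered entries and put
\begin{equation}
\M(x)=\diag(x)-xx^\top .
\end{equation}

A dot denotes a directional derivative. The softmax $p=\sm(z)$ is given by $\log p_j=z_j-\log\sum_l e^{z_l}$. Differentiating gives $\dot p_j=p_j(\dot z_j-\sum_l p_l\dot z_l)$, that is,
\begin{equation}\label{eq:dsm}
\dot p=\M(p)\,\dot z .
\end{equation}

We fix one head, with input $X\in\R^{N\times D}$ and weights $W^Q,W^K,W^V\in\R^{D\times d}$, and set $A=W^Q(W^K)^\top/\sqrt d$. With softmax applied to each row, let
\begin{equation}\label{eq:attn}
S=XAX^\top,\qquad P=\sm(S),\qquad V=XW^V,\qquad \Attn(X)=PV .
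\end{equation}
Regarding each row $P_{i,:}$ as a probability vector, we abbreviate
\begin{equation}
M_i=\M(P_{i,:}),\qquad \mu=\max_i\|M_i\|_2 .
\end{equation}
The Jacobian of $\Attn$ at $X$ is denoted by $\Jac(X)$. Its spectral norm is the largest Frobenius norm of a derivative of $\Attn$ in a direction $H$ with $\|H\|_F=1$.

\section{Singular values of the softmax Jacobian}

We begin with the spectral step. The function $g_k$ below is the one introduced in \cite{yudin}, and $\ell_k$ is its counterpart for lower bounds.

\begin{definition}
For a probability vector $x\in\R^N$ and $1\leqslant k<N$, let
\begin{equation}
g_k(x)=x_{(k)}\bigl(1-x_{(k)}+x_{(k+1)}\bigr),\quad
\ell_k(x)=x_{(k+1)}\bigl(1+x_{(k)}-x_{(k+1)}\bigr).
\end{equation}
Let also $g_N(x)=0$.
\end{definition}

\begin{theorem}\label{th:sm}
Let $x\in\R^N$ be a probability vector and let $\sigma_1\geqslant\dots\geqslant\sigma_N$ be the singular values of $\M(x)$. Then $\sigma_N=0$ and
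\begin{equation}\label{eq:two}
\ell_k(x)\leqslant\sigma_k\leqslant g_k(x)\qquad(1\leqslant k<N).
\end{equation}
In particular, as stated in \cite[Theorem~2]{yudin},
\begin{equation}\label{eq:chain}
x_{(1)}\geqslant g_1(x)\geqslant\sigma_1\geqslant x_{(2)}\geqslant g_2(x)\geqslant\sigma_2\geqslant\dots\geqslant x_{(N)}\geqslant g_N(x)\geqslant\sigma_N .
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:sm}.
\end{proof}

\begin{remark}\label{rem:half}
For $N\geqslant2$ we have $x_{(2)}\leqslant1-x_{(1)}$, so $g_1(x)\leqslant2x_{(1)}(1-x_{(1)})\leqslant1/2$. For $N=2$ both sides of \eqref{eq:two} equal $2x_1x_2$.
\end{remark}

\subsection{What makes the proof simpler?}

Apart from one zero, the $\sigma_k$ are the eigenvalues of the form $\sum_jx_ju_j^2$ on the hyperplane orthogonal to $(\sqrt{x_1},\dots,\sqrt{x_N})$. At a unit vector $u$ this form is an average of the $x_j$ with weights $u_j^2$, and orthogonality caps the weight of $x_j$ at $1-x_j$. Once the $k-1$ largest entries receive no weight, the average is therefore at most
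\begin{equation}
(1-x_{(k)})\cdot x_{(k)}+x_{(k)}\cdot x_{(k+1)}=g_k(x).
\end{equation}
This is the entire idea, and it explains the formula for $g_k$.

The proof in \cite[Appendix~A]{yudin} first invokes the rank-one interlacing theorem and removes zero probabilities. It then shows that eigenvectors for nonzero eigenvalues have zero sum, determines their sign patterns, and estimates a quotient by the $k$-th coordinate of the $k$-th eigenvector. That coordinate can vanish when probabilities coincide, so ties need a further argument. The more general proof in \cite{sendov} moves the roots of a polynomial monotonically, applies Vieta's formulas, and reaches arbitrary weights by approximation. Thompson's route needs the eigenvector--eigenvalue identity together with Cauchy interlacing. Our proof uses none of these tools. It contains no division by a coordinate or a gap, so zeros and ties need no attention.

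\section{The bound for the self-attention Jacobian}

We now state the Lipschitz bound. Inequality \eqref{eq:main} is exactly \cite[Theorem~3]{yudin}, and Theorem~\ref{th:sm} makes it explicit in the attention probabilities.

\begin{theorem}\label{th:attn}
For all inputs and weights, the map \eqref{eq:attn} satisfies
\begin{equation}\label{eq:main}
\|\Jac(X)\|_2\leqslant\|W^V\|_2\Bigl(\|P\|_2+2\,\|X\|_2^2\,\|A\|_2\,\mu\Bigr),
\end{equation}
and $\mu=\max_i\|\M(P_{i,:})\|_2\leqslant\max_i g_1(P_{i,:})\leqslant1/2$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:attn}.
\end{proof}

\subsection{Comparison with existing proofs}

The input occurs three times in $\sm(XAX^\top)XW^V$. The last occurrence produces the term $\|P\|_2$ in \eqref{eq:main}, and each of the other two produces $\|X\|_2^2\|A\|_2\,\mu$. In \cite[Appendix~B]{yudin} these terms are extracted from the $Nd\times ND$ Jacobian by Kronecker factorizations and a permutation of the rows of a block matrix. Working with a single direction, as in \cite{dasoulas,ren}, makes all of this unnecessary.

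Our version of the calculation keeps the product $M_iV$ intact until the last line. The same inequality then covers tokens of bounded norm, for which \cite[Proposition~1]{yudin} gives the following estimate with $2$ in place of $\sqrt2$.

\begin{proposition}\label{prop:ball}
If every row of $X$ has norm at most $R$, then
\begin{equation}
\|\Jac(X)\|_2\leqslant\sqrt N\,\|W^V\|_2\bigl(1+\sqrt2\,R^2\|A\|_2\bigr).
\end{equation}
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:props}.
\end{proof}

\section{Sensitivity to the weights}

The inequality behind Theorem~\ref{th:attn} holds whichever variable is perturbed. Hence it also gives \cite[Proposition~2]{yudin}, with no further Jacobian to compute.

\begin{proposition}\label{prop:grad}
If $(W,W')$ is $(W^Q,W^K)$ or $(W^K,W^Q)$, then
\begin{equation}
\left\|\frac{\partial\Attn}{\partial W}\right\|_2\leqslant\frac{\mu}{\sqrt d}\,\|W^V\|_2\|W'\|_2\|X\|_2^3 .
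\end{equation}
For the value weights,
\begin{equation}
\left\|\frac{\partial\Attn}{\partial W^V}\right\|_2\leqslant\|P\|_2\|X\|_2\leqslant\Bigl(\max_j\sum_iP_{ij}\Bigr)^{1/2}\|X\|_2 .
\end{equation}
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:props}.
\end{proof}

\section{Conclusion}

The bound of Yudin et al.\ rests on two elementary facts. Softmax acts on each row separately, which reduces self-attention to the matrices $\M(x)$. A unit vector orthogonal to $\sqrt x$ satisfies $u_j^2\leqslant1-x_j$, which bounds the singular values of $\M(x)$ from both sides.

\appendix

\section{Proof of Theorem~\ref{th:sm}}\label{app:sm}

\begin{proof}
Permute the coordinates so that $x_1\geqslant\dots\geqslant x_N$. Let $s$ be the unit vector with entries $\sqrt{x_j}$, let $\Pi=I-ss^\top$ be the orthogonal projection onto $s^\perp$, and put $B=\diag(s)\Pi$. Then
\begin{equation}\label{eq:factor}
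BB^\top=\M(x),\qquad B^\top B=\Pi\diag(x)\Pi .
\end{equation}
These two matrices are positive semidefinite with the same eigenvalues, namely $\sigma_1,\dots,\sigma_N$. Since $Bs=0$, we have $\sigma_N=0$, and $s^\perp$ has an orthonormal basis $v_1,\dots,v_{N-1}$ with $B^\top Bv_j=\sigma_jv_j$. Every unit vector $u\in s^\perp$ satisfies
\begin{equation}\label{eq:bessel}
u^\top B^\top Bu=\sum_jx_ju_j^2,\qquad u_j^2+x_j\leqslant1\quad(1\leqslant j\leqslant N).
\end{equation}
The second relation is Bessel's inequality for the $j$-th coordinate vector and the orthonormal pair $u,s$.

Fix $k<N$ and let $\delta=x_k-x_{k+1}\geqslant0$. The $k$-dimensional space $\spn(v_1,\dots,v_k)$ contains a unit vector $u$ whose first $k-1$ coordinates vanish. By \eqref{eq:bessel},
\begin{equation}
\sigma_k\leqslant\sum_{j\geqslant k}x_ju_j^2\leqslant x_k-\delta\,(1-u_k^2)\leqslant x_k-\delta x_k=g_k(x).
\end{equation}
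Likewise, the $(N-k)$-dimensional space $\spn(v_k,\dots,v_{N-1})$ contains a unit vector $u$ whose last $N-k-1$ coordinates vanish, and
\begin{equation}
\sigma_k\geqslant\sum_{j\leqslant k+1}x_ju_j^2\geqslant x_{k+1}+\delta\,(1-u_{k+1}^2)\geqslant x_{k+1}+\delta x_{k+1}=\ell_k(x).
\end{equation}
This proves \eqref{eq:two}. As $g_k(x)\leqslant x_k$ and $\ell_k(x)\geqslant x_{k+1}$, the chain \eqref{eq:chain} follows. \qed
\end{proof}

\section{Proof of Theorem~\ref{th:attn}}\label{app:attn}

\begin{proof}
The derivative of $F=PV$ is $\dot F=P\dot V+\dot PV$. By \eqref{eq:dsm}, the $i$-th row of $\dot PV$ is $\dot S_{i,:}M_iV$. Summing the squared norms of these rows and using the triangle inequality, we get
\begin{equation}\label{eq:rows}
\|\dot F\|_F\leqslant\|P\|_2\,\|\dot V\|_F+\max_i\|M_iV\|_2\,\|\dot S\|_F .
\end{equation}
If $X$ moves in a direction $H$ with $\|H\|_F=1$, then $\dot V=HW^V$ and $\dot S=HAX^\top+XAH^\top$. Thus $\|\dot V\|_F\leqslant\|W^V\|_2$ and $\|\dot S\|_F\leqslant2\|A\|_2\|X\|_2$, so
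\begin{equation}\label{eq:input}
\|\Jac(X)\|_2\leqslant\|W^V\|_2\Bigl(\|P\|_2+2\|A\|_2\|X\|_2\max_i\|M_iX\|_2\Bigr).
\end{equation}
Now $\|M_iX\|_2\leqslant\mu\|X\|_2$ gives \eqref{eq:main}. The bounds on $\mu$ follow from Theorem~\ref{th:sm} and Remark~\ref{rem:half}. \qed
\end{proof}

\section{Proofs of Propositions~\ref{prop:ball} and~\ref{prop:grad}}\label{app:props}

\begin{proof}[of Proposition~\ref{prop:ball}]
As in \cite[Appendix~C]{yudin}, we factor $M_i$. Apply \eqref{eq:factor} with $x=P_{i,:}$, so that $M_i=B\,\Pi\diag(s)$ and $\|B\|_2^2=\|M_i\|_2\leqslant1/2$. Since
\[
\|\diag(s)X\|_F^2=\sum_jP_{ij}\|X_{j,:}\|_2^2\leqslant R^2,
\]
we obtain $\|M_iX\|_2\leqslant R/\sqrt2$. Insert this into \eqref{eq:input}, together with $\|P\|_2\leqslant\|P\|_F\leqslant\sqrt N$ and $\|X\|_2\leqslant\|X\|_F\leqslant\sqrt N R$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:grad}]
Let $\|H\|_F=1$. If $W$ moves in the direction $H$, then $\dot V=0$, and $\dot S$ is $XH(W')^\top X^\top/\sqrt d$ or its transpose. Hence $\|\dot S\|_F\leqslant\|W'\|_2\|X\|_2^2/\sqrt d$. Since $\|M_iV\|_2\leqslant\mu\|X\|_2\|W^V\|_2$, inequality \eqref{eq:rows} gives the first claim.

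If $W^V$ moves in the direction $H$, then $\dot S=0$ and $\dot V=XH$, so \eqref{eq:rows} gives the bound $\|P\|_2\|X\|_2$. Finally, Jensen's inequality in each row shows that
\[
\|Py\|_2^2\leqslant\sum_{i,j}P_{ij}y_j^2\leqslant\Bigl(\max_j\sum_iP_{ij}\Bigr)\|y\|_2^2
\]
for all $y\in\R^N$. \qed
\end{proof}

\end{document}
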